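\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\Spec}{Spec}

\begin{document}
\title{Exact representation of smooth symmetric and anti-symmetric functions with linearly many orbitals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, in any fixed dimension $d$, a single set of $O(N)$ orbitals represents all smooth symmetric and anti-symmetric functions of $N$ particles in a compact domain exactly. The function is a sum of permanents or Slater determinants of these orbitals, and the coefficients are smooth functions of $Nd$ sum-pooled features. The number of features is minimal, and the number of orbitals is minimal up to a factor depending only on $d$. We also extend Cauchy's factorization to every $d$: the Slater determinants of $O(N)$ generic polynomial orbitals of degree less than $N$ generate all anti-symmetric polynomials over the symmetric ones. The number of determinants is exponential in $N$, which is unavoidable for $d\ge2$.
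\end{abstract}

\section{Introduction}

This paper concerns exact representations of functions of $N$ identical particles in $\RR^d$. Write $X=(\vx_1,\ldots,\vx_N)\in(\RR^d)^N$. We call $f(X)$ {\bf (totally) symmetric} if reordering the particles leaves its value unchanged, and {\bf (totally) anti-symmetric} if reordering multiplies the value by the sign of the permutation. An {\bf orbital} is a function of one particle. Given orbitals $w_1,\ldots,w_M$ and a multi-index $I=(a_1,\ldots,a_N)$, we set
\begin{equation}
W_I(X)=[w_{a_i}(\vx_j)]_{i,j=1}^N .
\end{equation}
The permanent of $W_I$ is symmetric. Its determinant, a Slater determinant, is anti-symmetric. Throughout, $d\ge1$, $N\ge2$, and smooth means $C^\infty$.

Wavefunctions of bosons and fermions are traditionally expanded in these permanents and determinants with constant coefficients. Such an expansion is complete only in the limit $M\to\infty$. Neural network wavefunctions instead let the coefficients, or the orbitals themselves, depend on the whole configuration \cite{Pfau,Hermann,Fu}. The simplest symmetric dependence is through sum-pooled features $\sum_j g(\vx_j)$ \cite{Zaheer}. One would like to know how much of the infinite basis is still needed once this dependence is allowed.

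For $d=1$ the answer goes back to Cauchy \cite{Cauchy}: every anti-symmetric polynomial is a symmetric polynomial times the Slater determinant of the $N$ orbitals $1,x,\ldots,x^{N-1}$. Han, Li, Lin, Lu, Zhang and Zhang \cite{Han} pointed out the lack of a counterpart for $d>1$. They proved universal approximation theorems by tabulation, with discontinuous ingredients and a number of terms that diverges as the error tends to zero.

Later work has largely settled the question of existence at low regularity. Continuous symmetric functions are continuous functions of $2Nd+1$ pooled features \cite{Amir}. Continuous anti-symmetric functions have exact representations with polynomially many anti-symmetric factors \cite{ChenLu,Ye}, and Lipschitz ones can be approximated with explicit rates \cite{Dym}. With symmetric coefficients, $Nd+1$ fixed determinants suffice for uniform approximation \cite{Fu}. For $d\le3$, one complex determinant suffices in $H^1$ and two suffice in $H^2$ \cite{Carleo}. These constructions do not reproduce the higher derivatives of $f$ where particles collide, and so they do not yield Cauchy's theorem for $d>1$.

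In the polynomial and smooth categories the known representations are much larger. A smooth symmetric function is a smooth function of the $\binom{N+d}{d}-1$ power sums \cite{Schwarz}. Anti-symmetric polynomials are generated over the symmetric ones by $(N!)^{d-1}$ polynomials \cite{Sunko}, or by the Slater determinants of all monomials of degree less than $N$, which are $\Theta(N^d)$ orbitals. For $d=2$, Haiman \cite{Haiman} used the Hilbert scheme of points in the plane to show that the least number of generators is the Catalan number $\frac1{N+1}\binom{2N}{N}$. No comparable theory is available for $d\ge3$; see \cite{Bergeron}, and \cite{Ercan} for counterexamples to conjectured extensions. We know of no earlier bound on the number of orbitals that is linear in $N$ for $d\ge3$.

Here we show that linearly many orbitals suffice in every dimension. Put
\[
C_d=d^{2d}/d!,\qquad\text{so that}\quad C_1=1,\quad C_2=8,\quad C_3=121.5 .
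\]
The results are collected in three theorems. Section~\ref{sec:sym} reduces Theorem~\ref{thm:sym} to a construction of one-particle functions, which is carried out in Section~\ref{sec:orb}. Theorems~\ref{thm:anti} and~\ref{thm:lower} are proved in Sections~\ref{sec:anti} and~\ref{sec:lower}. Section~\ref{sec:disc} discusses consequences and limitations.

\begin{theorem}[Representation of symmetric functions]\label{thm:sym}
Let $\Omega\subset\RR^d$ be compact. There exist a polynomial map $g:\RR^d\to\RR^{Nd}$ and polynomial orbitals $w_1,\ldots,w_M$, with
\[
M\le C_d\,(N+2),
\]
that have the following property. For every smooth symmetric $f:(\RR^d)^N\to\RR$ there are smooth functions $\phi_I:\RR^{Nd}\to\RR$ such that
\begin{equation}\label{eq:sym}
f(X)=\sum_{a_1\le\cdots\le a_N}\phi_I\Big(\sum_{j=1}^N g(\vx_j)\Big)\perm W_I(X),\qquad X\in\Omega^N .
\end{equation}
\end{theorem}

\begin{theorem}[Representation of anti-symmetric functions]\label{thm:anti}\
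\begin{enumerate}
\item[(i)] With the same $\Omega$, $g$ and orbitals, for every smooth anti-symmetric $f:(\RR^d)^N\to\RR$ there are smooth functions $\phi_I:\RR^{Nd}\to\RR$ such that
\begin{equation}\label{eq:anti}
f(X)=\sum_{a_1<\cdots<a_N}\phi_I\Big(\sum_{j=1}^N g(\vx_j)\Big)\det W_I(X),\qquad X\in\Omega^N .
\end{equation}
\item[(ii)] Let $M\ge C_d(N+2)+Nd$. The following holds for all $M$-tuples of real polynomial orbitals of degree less than $N$ outside a proper algebraic subset. Every anti-symmetric polynomial $f$ can be written as
\begin{equation}\label{eq:cauchy}
f(X)=\sum_{a_1<\cdots<a_N}U_I(X)\det W_I(X)
\end{equation}
with symmetric polynomials $U_I$. Every smooth anti-symmetric $f$ has the form \eqref{eq:cauchy} on all of $(\RR^d)^N$, with smooth symmetric $U_I$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Omega$ have nonempty interior, and let $g:\RR^d\to\RR^m$ and $w_1,\ldots,w_M$ be arbitrary smooth maps. Below, $o(1)$ refers to $N\to\infty$ with $d$ fixed.
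\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:sym} holds for all symmetric polynomials, or \eqref{eq:anti} for all anti-symmetric polynomials, with smooth $\phi_I:\RR^m\to\RR$. Then $m\ge Nd$. If $m=Nd$, then $M\ge(d\cdot d!/e-1-o(1))N$.
\item[(ii)] Suppose that \eqref{eq:cauchy} holds on $\Omega^N$ for all anti-symmetric polynomials, with smooth $U_I$. Then $M\ge(2^{d-1}-o(1))N$.
\end{enumerate}
\end{theorem}

Both $C_d$ and $d\cdot d!$ are of the form $d^de^{O(d)}$. Thus, for the minimal number of features, the theorems also determine the leading dependence of $M/N$ on $d$. The number of determinants in \eqref{eq:anti} is $\binom MN\le(eM/N)^N=e^{O(N)}$. Exponentially many are necessary for $d\ge2$, as one sees by restricting the particles to a plane and applying Haiman's theorem to Taylor series.

The proof rests on one observation. Pooled features are sums of one-particle terms, so each particle occupies only $d$ of the $Nd$ columns of their matrix of divided differences. The determinant of this matrix produces all the generators we need. It remains to find features that distinguish $N$ particles and whose $d$-fold products span a space of dimension only $O(N)$. Theta functions have both properties.

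\section{Totally symmetric functions}\label{sec:sym}

We write
\[
G(X)=\sum_{j=1}^N g(\vx_j),\qquad w_I(X)=\prod_{j=1}^N w_{a_j}(\vx_j),\quad I\in\{1,\ldots,M\}^N,
\]
and $(G)$ for the ideal generated by the components of $G$. We shall prove that every smooth $f$, with or without symmetry, has the form
\begin{equation}\label{eq:general}
f(X)=\sum_{I\in\{1,\ldots,M\}^N}\phi_I(G(X))\,w_I(X),\qquad X\in\Omega^N,
\end{equation}
with smooth $\phi_I$. The main step concerns formal power series at the configuration $X=0$, where all particles collide. Let $e_1,\ldots,e_{Nd}$ be the standard basis of $\CC^{Nd}$, and let $\Lambda^j$ be its $j$-th exterior power. Cartesian components are indexed by $\alpha=1,\ldots,d$.

\begin{proposition}\label{prop:one}
There exist $M\le C_d(N+2)$ and series $g_1,\ldots,g_{Nd},w_1,\ldots,w_M\in\CC[[\vx]]$, with $g(0)=0$ and $g_\alpha(\vx)=x_\alpha$ for $\alpha\le d$, such that:
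\begin{enumerate}
\item[(A)] The algebra $Q=\CC[[X]]/(G)$ is finite-dimensional.
\item[(B)] For $\gamma(\vx,\vy)=\sum_a(g_a(\vx)-g_a(\vy))e_a$, there is a form
\[
\eta(\vx,\vy)=\sum_{b=1}^M w_b(\vx)\,\eta^b(\vy),\qquad \eta^b\in\CC[[\vy]]\otimes\Lambda^d,
\]
with $\gamma\wedge\eta=0$ and $\eta(0,0)\ne0$.
\end{enumerate}
\end{proposition}

For $d=1$ one can take $g_a=x^a$ and $\eta=\gamma/(x-y)$, and the orbitals are those of Cauchy. The direct analogue for $d>1$ is too expensive. Restricting (A) to a line shows that polynomial features must reach degree $N$, and there are $\Theta(N^d)$ monomials up to that degree. We postpone the proof of the proposition to Section~\ref{sec:orb} and first derive \eqref{eq:general} from it.

The next lemma uses the Bezoutian of a complete intersection in the manner of Scheja and Storch \cite{SchejaStorch}. We need one standard fact \cite[\S2.3]{BH}: if $q_1,\ldots,q_k$ generate a proper ideal of finite codimension in $\CC[[y_1,\ldots,y_k]]$ and $q_a=\sum_b c_{ab}y_b$, then $\det[c_{ab}]$ generates the socle of the quotient. In particular it is nonzero there.

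\begin{lemma}\label{lem:span}
For the series in Proposition~\ref{prop:one}, the products $w_I$ span $Q$.
\end{lemma}

\begin{proof}
Taking divided differences, we write
\begin{equation}\label{eq:hefer}
\gamma=\sum_{\alpha=1}^d(x_\alpha-y_\alpha)h_\alpha,\qquad h_\alpha=e_\alpha+\sum_{a>d}h_{a\alpha}(\vx,\vy)e_a,\qquad H=h_1\wedge\cdots\wedge h_d .
\end{equation}
Consider the complex $\CC[[\vx,\vy]]\otimes\Lambda^\bullet$ with differential $\gamma\wedge{}$, in the basis $h_1,\ldots,h_d,e_{d+1},\ldots,e_{Nd}$. It is the Koszul complex of the regular sequence $(x_\alpha-y_\alpha)_\alpha$, tensored with an exterior algebra with zero differential. Its cohomology in degree $d$ is therefore generated by $H$. By (B),
\begin{equation}\label{eq:eta}
\eta=\theta H+\gamma\wedge\xi
\end{equation}
for a series $\theta$ and a $(d-1)$-form $\xi$. Since $\gamma(0,0)=0$ and $\eta(0,0)\ne0$, the series $\theta$ is a unit.

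Let $Y=(\vy_1,\ldots,\vy_N)$ be a second configuration, and let a subscript $i$ on $\gamma,\eta,\theta,H,\xi$ denote evaluation at $(\vx_i,\vy_i)$. Define $E,D\in\CC[[X,Y]]$ by
\[
\eta_1\wedge\cdots\wedge\eta_N=E\,e_1\wedge\cdots\wedge e_{Nd},\qquad
H_1\wedge\cdots\wedge H_N=D\,e_1\wedge\cdots\wedge e_{Nd}.
\]
Because $G$ is a sum over particles,
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_a\big(G_a(X)-G_a(Y)\big)e_a=\sum_i\gamma_i=\sum_{i,\alpha}(x_{i,\alpha}-y_{i,\alpha})\,h_\alpha(\vx_i,\vy_i).
\end{equation}

Replace the factors $\eta_i$ by $\theta_iH_i$ one at a time. By \eqref{eq:eta}, the $i$-th replacement changes the product by $\pm\gamma_i\wedge\xi_i\wedge\omega$, where $\omega$ is the product of the other factors. For $j\ne i$, the form $\gamma_j$ annihilates both $\eta_j$ and $H_j$, and hence $\omega$. So the change equals $\pm\Gamma\wedge\xi_i\wedge\omega$. Since $\Gamma$ vanishes modulo $G(X)$ and $G(Y)$, we obtain
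\begin{equation}\label{eq:ED}
E=\theta_1\cdots\theta_N\,D\qquad\text{in }\ Q\otimes Q=\CC[[X,Y]]/(G(X),G(Y)).
\end{equation}

Now consider the subspace
\[
V=\{(\mathrm{id}\otimes\lambda)E:\lambda\in Q^*\}\subset Q .
\]
By the form of $\eta$ in (B), $V$ lies in the span of the $w_I$. Cramer's rule applied to \eqref{eq:Gamma} gives $(x_{i,\alpha}-y_{i,\alpha})D=0$ in $Q\otimes Q$, and the same holds for $E$ by \eqref{eq:ED}. Multiplying an element of $V$ by $x_{i,\alpha}$ thus amounts to changing $\lambda$, so $V$ is an ideal.

Finally, set $X=0$ in \eqref{eq:Gamma}. This exhibits $D(0,Y)$ as the determinant of a matrix expressing $G(Y)$ in terms of the coordinates of $Y$. By (A) and the fact quoted above, $D(0,Y)\ne0$ in $Q$. Hence $E(0,Y)\neq0$ in $Q$ as well. For a suitable $\lambda$, the element $(\mathrm{id}\otimes\lambda)E$ then has a nonzero constant term and is a unit. Therefore $V=Q$.
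\end{proof}

We next make $g$ and the orbitals real and polynomial. Let $\fm$ be the maximal ideal of $\CC[[X]]$, put $k=M^N$, and consider the following condition on pairs $(g,w)$ with $g(0)=0$:
\begin{equation}\label{eq:open}
\text{the $w_I$ span }\ \CC[[X]]/\big((G)+\fm^{k+1}\big).
\end{equation}
It involves only Taylor coefficients of order at most $k$. It is Zariski open in these coefficients, since it asserts the surjectivity of a linear map that depends polynomially on them. By Lemma~\ref{lem:span} it holds for some complex coefficients, and hence for some real polynomials $g,w$, which we now fix. The quotient in \eqref{eq:open} has dimension at most $k$, so $(G)+\fm^j=(G)+\fm^{j+1}$ for some $j\le k$. Nakayama's lemma gives $\fm^k\subset(G)$. Thus the $w_I$ again span the finite-dimensional algebra $\CC[[X]]/(G)$.

We then pass from the total collision to all of $\Omega^N$. The map $G:\CC^{Nd}\to\CC^{Nd}$ has an isolated zero at $0$. It therefore restricts to a finite holomorphic map $\mathcal U\to\mathcal V$ between neighborhoods of $0$, with no other zero, and $G_*\cO_{\mathcal U}$ is coherent \cite{GR}. By Nakayama's lemma the $w_I$ generate its stalk at $0$. After shrinking $\mathcal V$ and $\mathcal U$, they generate every stalk. Replacing $g(\vx)$ and $w_b(\vx)$ by $g(\delta\vx)$ and $w_b(\delta\vx)$ for a small $\delta>0$, we may assume $\Omega^N\subset\mathcal U$.

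Fix $z\in G(\Omega^N)$, and let $F=G^{-1}(z)\cap\Omega^N$, a finite set. Let $\mathcal E=\bigoplus_{X\in F}C^\infty_X$ be the space of smooth germs along $F$. It is a module, through $G$, over the local ring $C^\infty_z$. The quotient $\mathcal E/(G-z)\mathcal E$ has complexification $\bigoplus_{X\in F}\cO_X/(G-z)$, so it is finite-dimensional and spanned by the $w_I$. Malgrange's preparation theorem \cite[Ch.~IV]{GG} states that $C^\infty_X$ is finitely generated over $C^\infty_z$ whenever $C^\infty_X/(G-z)$ is finite-dimensional. So $\mathcal E$ is finitely generated, and by Nakayama's lemma the $w_I$ generate it.

Given a smooth $f$, we thus have $f=\sum_I\phi_I^z(G)w_I$ near $F$, with $\phi_I^z$ smooth near $z$. By compactness this identity holds on $G^{-1}(\mathcal V_z)\cap\Omega^N$ for some neighborhood $\mathcal V_z\subset\RR^{Nd}$ of $z$. Cover $G(\Omega^N)$ by finitely many $\mathcal V_z$ and take a subordinate smooth partition of unity $\chi_z$. Then $\phi_I=\sum_z\chi_z\phi_I^z$ satisfies \eqref{eq:general}.

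If $f$ is symmetric, average \eqref{eq:general} over all permutations. The coefficients $\phi_I(G)$ are unchanged, and $w_I$ becomes $\perm W_I/N!$. Collecting equal permanents gives Theorem~\ref{thm:sym}.

\section{Construction of the features and orbitals}\label{sec:orb}

We now prove Proposition~\ref{prop:one}. The features and orbitals will be local expressions of theta functions, that is, of sections of line bundles on a complex abelian variety $A$ of dimension $d$. The point is to choose $A$ without subvarieties of small degree, which would play the role of the lines in $\CC^d$.

We use the following facts from \cite{BL}. The canonical bundle of $A$ is trivial. An ample line bundle $L$ has no higher cohomology, $h^0(L)=(L^d)/d!$, and $L^{\otimes3}$ is very ample. Here $(L^d)$ is the self-intersection number. A nontrivial $P\in\mathrm{Pic}^0(A)$ has no cohomology at all. Multiplication by an integer $k\ge1$ is an \'etale map $[k]:A\to A$, and it acts by $k^{2p}$ on $H^{2p}(A,\mathbb Z)$.

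Let
\begin{equation}\label{eq:n}
n=\lfloor d^d(N+1)/d!\rfloor+1,
\end{equation}
and let $(A,L)$ be a very general polarized abelian variety of type $(1,\ldots,1,n)$, so that $h^0(L)=n$. By a theorem of Mattuck \cite{Mattuck}, \cite[\S17.4]{BL}, the class of every subvariety of codimension $p$ is a rational multiple of $c_1(L)^p$. In a suitable basis $u_1,v_1,\ldots,u_d,v_d$ of $H^1(A,\mathbb Z)$,
\[
c_1(L)=u_1\wedge v_1+\cdots+u_{d-1}\wedge v_{d-1}+n\,u_d\wedge v_d .
\]
For $p\le d-1$, the class $c_1(L)^p/p!$ has coefficient $1$ on $u_1\wedge v_1\wedge\cdots\wedge u_p\wedge v_p$. The class of a subvariety $Z$ of codimension $p$ is therefore a positive integer multiple of $c_1(L)^p/p!$, and
\begin{equation}\label{eq:degree}
(L^{d-p}\cdot Z)\ge (L^d)/p!,\qquad 1\le p\le d-1 .
\end{equation}

We deduce from \eqref{eq:degree} that $L$ separates any $N+1$ points. Separating points by means of degree bounds on subvarieties goes back to Angehrn and Siu \cite{AS}; see \cite{CCZ} for many points. Multiplier ideals on abelian varieties were studied in \cite{EL,DH}. For an effective $\mathbb Q$-divisor $\Delta$ on a smooth projective variety $T$, the multiplier ideal $\cJ(\Delta)$ is a nonzero ideal sheaf with the following properties \cite[\S\S9.3--9.5]{Laz}.
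\begin{enumerate}
\item[(M1)] It vanishes at each point where $\Delta$ has multiplicity at least $\dim T$.
\item[(M2)] Its formation commutes with \'etale pullback, and with restriction to a general member of a base-point-free linear system.
\item[(M3)] (Nadel vanishing.) If $L'$ is a line bundle and $L'-\Delta$ is ample, then $K_T\otimes L'\otimes\cJ(\Delta)$ has no higher cohomology.
\end{enumerate}

\begin{lemma}\label{lem:finite}
If an effective $\mathbb Q$-divisor $\Delta$ on $A$ is numerically equivalent to $cL$ with $0<c<1$, then the zero set of $\cJ(\Delta)$ is finite.
\end{lemma}

\begin{proof}
Suppose that the zero set $Z$ has codimension $p$ with $1\le p\le d-1$. The divisor $\Delta_k=[k]^*\Delta$ is numerically equivalent to $ck^2L$. By (M2), the zero set of $\cJ(\Delta_k)$ is $[k]^{-1}Z$.

Let $T$ be the intersection of $d-p$ general members of $|L^{\otimes3}|$, a smooth variety of dimension $p$. By (M2), the zero set of $\cJ(\Delta_k|_T)$ is $T\cap[k]^{-1}Z$. This set is finite. By transversality and \eqref{eq:degree}, it has at least $3^{d-p}k^{2p}(L^d)/p!$ points.

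Put $t=\lfloor ck^2\rfloor+1$. By (M3), these points impose independent conditions on the sections of $K_T\otimes L^{\otimes t}$. By Kodaira vanishing and Riemann--Roch,
\[
3^{d-p}\,\frac{(L^d)}{p!}\,k^{2p}\le\chi(T,K_T\otimes L^{\otimes t})=3^{d-p}\,\frac{(L^d)}{p!}\,t^p+O(t^{p-1}).
\]
The polynomial on the right is the same for all such complete intersections $T$. Letting $k\to\infty$ gives $1\le c^p$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sep}
Any $N+1$ or fewer distinct points of $A$ impose independent conditions on $H^0(A,L)$.
\end{lemma}

\begin{proof}
By \eqref{eq:n}, there is a rational $c\in(0,1)$ with $n>(N+1)(d/c)^d/d!$. Take $k$ large, with $\mu=dk/c$ an integer. Then
\[
h^0(L^{\otimes k})=k^dn>(N+1)\binom{\mu+d-1}{d},
\]
so some divisor in $|L^{\otimes k}|$ has multiplicity at least $\mu$ at each given point. Let $\Delta$ be $c/k$ times this divisor. By Lemma~\ref{lem:finite}, the subscheme defined by $\cJ(\Delta)$ is finite, and by (M1) it contains the given points. By (M3), $H^1(A,L\otimes\cJ(\Delta))=0$. Hence every section of $L$ over this subscheme extends to $A$.
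\end{proof}

We can now choose the features. By Lemma~\ref{lem:sep}, $|L|$ defines an injective morphism to projective space. Fix a point $o\in A$ where this morphism is an immersion, and a section $s_0$ with $s_0(o)\ne0$. Let $V_o\subset H^0(A,L)$ consist of the sections vanishing at $o$. Their only common zero is $o$.

For $s\in V_o$, consider the function $\sum_j(s/s_0)(\vx_j)$ on $\{s_0\ne0\}^N\subset A^N$. These functions have $(o,\ldots,o)$ as their only common zero. Indeed, suppose $\vx_i\ne o$. Lemma~\ref{lem:sep} provides $s$ such that $s/s_0$ equals $1$ at $\vx_i$ and vanishes at the other points of the set $\{o,\vx_1,\ldots,\vx_N\}$. The sum is then a positive integer.

Let $s_1,\ldots,s_{Nd}$ be general elements of $V_o$, and put $g_a=s_a/s_0$. In both linear systems just considered the base locus is one point, so each successive general equation lowers the dimension of every positive-dimensional component. Hence $s_1,\ldots,s_d$ have finitely many common zeros in $A$, and $G$ has an isolated zero at $(o,\ldots,o)$. Also, $g_1,\ldots,g_d$ are local coordinates at $o$. Expanding in these coordinates, we obtain series that satisfy (A).

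It remains to prove (B). Let $B=\cO_{A,o}$ be the algebraic local ring, and let $A_B=A\times\Spec B$, a regular scheme. We think of $\vx$ as the variable in $A$ and $\vy$ as the variable in $\Spec B$. Fix a nontrivial $P\in\mathrm{Pic}^0(A)$, and pull $L$ and $P$ back to $A_B$. Consider the Koszul complex
\[
\mathcal K^j=\Lambda^j\otimes L^{\otimes j}\otimes P,\qquad\text{with differential }\ \sigma\wedge{},\qquad \sigma=\sum_{a=1}^{Nd}\big(s_a(\vx)-g_a(\vy)s_0(\vx)\big)e_a .
\]
Near $(o,o)$ we trivialize $L$ by $s_0$, and $P$ by a local section on $A$. Then $\sigma$ becomes $\gamma$.

The zero scheme $\Sigma$ of $\sigma$ is proper over the local scheme $\Spec B$ and has a finite closed fiber. It is therefore finite over $\Spec B$. In particular $\Sigma$ is affine and has codimension at least $d$. By depth sensitivity of the Koszul complex \cite[\S1.6]{BH}, $\mathcal K^\bullet$ is exact in degrees less than $d$. Writing $\mathcal B\subset\mathcal Z\subset\mathcal K^d$ for the sheaves of coboundaries and cocycles, we get an exact sequence
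\[
0\to\mathcal K^0\to\mathcal K^1\to\cdots\to\mathcal K^{d-1}\to\mathcal B\to0 .
\]
By flat base change,
\[
H^i(A_B,\mathcal K^j)=\Lambda^j\otimes H^i(A,L^{\otimes j}\otimes P)\otimes B .
\]
This vanishes for all $i>0$: for $j>0$ by ampleness, and for $j=0$ by the choice of $P$. It follows that $H^1(A_B,\mathcal B)=0$, so every global section of $\mathcal Z/\mathcal B$ lifts to a global cocycle.

The sheaf $\mathcal Z/\mathcal B$ is a coherent sheaf on the affine scheme $\Sigma$, so it is generated by global sections. Coboundaries vanish at $(o,o)$, so evaluation of forms at this point is well defined on $\mathcal Z/\mathcal B$. This evaluation is not identically zero. In fact the $x_\alpha-y_\alpha$ generate the ideal of the diagonal at $(o,o)$, so \eqref{eq:hefer} holds in the local ring, and $H$ is a local cocycle with $H(o,o)\ne0$. Consequently there is a global cocycle
\[
\eta\in\Lambda^d\otimes H^0(A,L^{\otimes d}\otimes P)\otimes B,\qquad \eta(o,o)\ne0 .
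\]
Let $w_1,\ldots,w_M$ be the local expressions of a basis of $H^0(A,L^{\otimes d}\otimes P)$. Then (B) holds, and
\[
M=d^dn\le C_d(N+1)+d^d\le C_d(N+2).
\]
This completes the proof of Proposition~\ref{prop:one}, and with it the proofs of \eqref{eq:general} and Theorem~\ref{thm:sym}.

\section{Totally anti-symmetric functions}\label{sec:anti}

If $f$ is anti-symmetric, take the signed average of \eqref{eq:general} over all permutations. Each $w_I$ becomes $\det W_I/N!$, and Theorem~\ref{thm:anti}(i) follows.

Cauchy's orbitals have degree less than $N$, and his identity holds on the whole space. To recover both properties for $d>1$, we allow arbitrary symmetric coefficients. Let $R=\CC[X]$, and let $S\subset R$ be the ring of symmetric polynomials. Then $R$ is a finite $S$-module, and every maximal ideal of $S$ has the form $\fn_X=\{U\in S:U(X)=0\}$ with $X\in(\CC^d)^N$. Let $\Pi$ be the space of complex polynomials in $\vx$ of degree less than $N$.

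Call $w\in\Pi^M$ \emph{complete at $X$} if the products $w_I$ span $R/\fn_XR$. The pairs $(w,X)$ for which this fails form a Zariski closed set $Z_M$, since they correspond to the support of the cokernel of a map of finite modules. We write $Z_M(X)\subset\Pi^M$ for the fiber over $X$ and $\kappa_M(X)$ for its codimension.

Let $M_0\le C_d(N+2)$ be the number of orbitals in Section~\ref{sec:sym}. The components of $G$ belong to $\fn_0$, so the products of those orbitals span $R/\fn_0R$. For any linear form $\ell$, the element $\ell(\vx_i)$ is a root of $\prod_j(t-\ell(\vx_j))$, whose nonleading coefficients lie in $\fn_0$. Hence $\ell(\vx_i)^N\in\fn_0R$. The powers $\ell^N$ span all forms of degree $N$, so we may discard the terms of degree $N$ and higher from the orbitals. This gives $w\in\Pi^{M_0}$ that is complete at $0$.

For any $X$, this tuple is also complete at $\delta X$ when $\delta\ne0$ is small. Equivalently, $w(\delta\,\cdot)$ is complete at $X$. Thus $\kappa_{M_0}(X)\ge1$ for every $X$.

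We claim that
\begin{equation}\label{eq:codim}
\kappa_{M+1}(X)\ge\kappa_M(X)+1\qquad\text{whenever }\kappa_M(X)\ge1 .
\end{equation}
The argument is a version of the Grassmannian technique of Riedl and Yang \cite{RY}. Clearly $Z_{M+1}(X)\subset Z_M(X)\times\Pi$. If \eqref{eq:codim} fails, some irreducible component of $Z_{M+1}(X)$ has the form $Z'\times\Pi$. Completeness depends only on the span of the orbitals, so the connected group $GL_{M+1}(\CC)$ preserves $Z_{M+1}(X)$ and each of its components. Our component is then stable under permuting the orbitals and under changing the last one arbitrarily. It must be all of $\Pi^{M+1}$, contrary to $\kappa_M(X)\ge1$.

For $M\ge M_0+Nd$ we conclude that $\kappa_M(X)>Nd$ for all $X$. Hence $\dim Z_M<\dim\Pi^M$, and the projection of $Z_M$ lies in a proper algebraic subset of $\Pi^M$. The real points of this subset form a proper real algebraic set. Any real tuple outside it is complete everywhere, so Nakayama's lemma gives
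\begin{equation}\label{eq:module}
R=\sum_I S\,w_I .
\end{equation}
Taking real parts and signed averages yields \eqref{eq:cauchy} for polynomials.

Now let $f$ be smooth and anti-symmetric. By part (i), on any bounded set $f$ is a finite sum of anti-symmetric polynomials with smooth symmetric coefficients. Expanding those polynomials by \eqref{eq:cauchy} gives the required form on that set. A locally finite partition of unity by compactly supported smooth functions of $|X|^2$, which are symmetric, joins these representations. Theorem~\ref{thm:anti} is proved.

The quotient $R/\fn_0R$ is the diagonal coinvariant algebra in $d$ sets of variables \cite{Haiman,Bergeron}. The proof shows that it is a quotient, as a representation of the symmetric group, of the $N$-th tensor power of a space of dimension at most $C_d(N+2)$. In particular its dimension is at most $(C_d(N+2))^N$.

\section{Lower bounds}\label{sec:lower}

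We prove Theorem~\ref{thm:lower}. After translations we may assume that $0$ is interior to $\Omega$ and that $g(0)=0$. In part (i), let $K\le\binom{M+N-1}{N}$ be the number of terms.

Take an interior configuration with distinct particles. By Hermite interpolation on its orbit, every $k$-jet there is the jet of a symmetric polynomial, and also of an anti-symmetric one. The $k$-jet of $\phi_I\circ G$ depends linearly on the $k$-jet of $\phi_I$. Therefore $\binom{k+Nd}{Nd}\le K\binom{k+m}{m}$ for all $k$, which forces $m\ge Nd$.

Suppose that $m=Nd$. Let $\widehat R=\RR[[X]]$, let $\widehat S$ be its subring of symmetric series, and let $\mathcal M$ consist of the series of the symmetry type in question. Then $\mathcal M$ and $\widehat R$ are finite torsion-free $\widehat S$-modules of ranks $1$ and $N!$. Let $\fn$ be the maximal ideal of $\widehat S$. For every $k$, the quotient $\mathcal M/((G)+\fn^k)\mathcal M$ is spanned by polynomials. Taking Taylor series in the assumed representation shows that its dimension is at most $K$. By Nakayama's lemma, $\dim\mathcal M/(G)\mathcal M\le K$. In particular $G$ is a system of parameters of $\widehat S$.

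The length of a module modulo a system of parameters is at least its multiplicity, with equality for the Cohen--Macaulay module $\widehat R$. Moreover, multiplicity is proportional to rank \cite[Ch.~4]{BH}. Hence
\[
K\ge\frac1{N!}\dim\widehat R/(G).
\]

An invertible linear change of the features does not alter $(G)$. By Gaussian elimination we may assume that their Taylor series have distinct lowest monomials, of degrees $1\le\nu_1\le\cdots\le\nu_{Nd}$. Then $j\le\binom{\nu_j+d}{d}\le(\nu_j+d)^d/d!$. The length of a complete intersection is at least the product of the orders of its equations \cite[\S12.4]{Fulton}. With Stirling's formula, we find
\[
K\ge\frac1{N!}\prod_{j=1}^{Nd}\max\{1,(d!\,j)^{1/d}-d\}
=e^{-o(N)}\frac{(d!)^N((Nd)!)^{1/d}}{N!}=(d\cdot d!)^Ne^{-o(N)} .
\]
Since $K\le(e(M+N)/N)^N$, part (i) follows.

For part (ii) we use the estimate that underlies the cactus rank bound of Bernardi and Ranestad \cite{BR}. Let $k$ be the largest integer with $2\binom{k+d}{d}\le N$. We claim that
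\begin{equation}\label{eq:cactus}
M\ge\binom{2k+1+d}{d}=(2^{d-1}-o(1))N .
\end{equation}
Let $\mathfrak a$ be the maximal ideal of $\RR[[\vx]]$. If the inequality fails, there is a nonzero linear functional $\lambda$ on $\RR[[\vx]]$ that vanishes on $\mathfrak a^{2k+2}$ and on the Taylor series of every orbital. The bilinear form $(u,v)\mapsto\lambda(uv)$ vanishes on $\mathfrak a^{k+1}\times\mathfrak a^{k+1}$, so its rank is at most $2\binom{k+d}{d}\le N$. Its kernel is an ideal of codimension at most $N$, contained in $\ker\lambda$. Repeatedly replacing an ideal $J$ by a hyperplane of $J$ containing $\mathfrak aJ$, we reach an ideal $J\subset\ker\lambda$ of codimension exactly $N$.

Taylor expansion at $0$ gives a ring homomorphism $\rho$ from smooth functions of $X$ to $(\RR[[\vx]]/J)^{\otimes N}$. The orbitals lie in a hyperplane of the $N$-dimensional space $\RR[[\vx]]/J$, so $\rho(\det W_I)=0$ for every $I$. Thus $\rho$ annihilates the right side of \eqref{eq:cauchy}. It does not annihilate the Slater determinant of $N$ polynomials that form a basis of $\RR[[\vx]]/J$. This contradiction proves \eqref{eq:cactus} and Theorem~\ref{thm:lower}.

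\section{Practical considerations and discussion}\label{sec:disc}

The representations give one architecture for all accuracies and all orders of differentiation. Let $\Omega$ be a cube, and replace each $\phi_I$ by a network with a smooth nonpolynomial activation. Such networks are dense in $C^k$ on compact sets \cite{Pinkus}. The resulting ansatz is smooth, has the exact symmetry, and is dense in its symmetry class in $C^k(\Omega^N)$ for every $k$. Its features, orbitals and number of terms do not depend on $f$, on $k$ or on the accuracy. Since \eqref{eq:general} and \eqref{eq:module} assume no symmetry of $f$, other symmetry types are obtained by applying the corresponding projector. This includes separate anti-symmetry in two spin species.

Han et al.\ \cite{Han} suggested drawing on second quantization. Theorem~\ref{thm:anti}(i) provides an exact link of this kind. The vector $(\phi_I(z))_I$ belongs to $\bigwedge^N\RR^M$. A smooth continuum wavefunction on $\Omega^N$ is thus described by a state of $N$ fermions in $O(N)$ modes that depends smoothly on $Nd$ collective coordinates $z$. It would be useful to know for which Hamiltonians this state can be compressed, for example as a matrix product state.

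Several limitations should be kept in mind. The theorems do not remove the curse of dimensionality: there are exponentially many coefficients, and each is a function of $Nd$ variables. We give no bounds on their norms, and the proof of Theorem~\ref{thm:sym} gives only a very large bound on the degrees of the features and orbitals. Theorem~\ref{thm:anti}(ii) is more concrete, since random orbitals of degree less than $N$ work with probability one. Exactness also requires a smooth target, so Coulomb wavefunctions with cusps are covered only through approximation.

Finally, the constants remain to be determined. For $d=3$, the least number of orbitals in \eqref{eq:cauchy} lies between $(4-o(1))N$ and $124.5N+O(1)$. For large $d$, a factor $d^de^{O(d)}$ is both necessary and sufficient when only $Nd$ features are used. We do not know whether $2^{O(d)}N$ orbitals suffice when the symmetric coefficients are unrestricted.

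\begin{thebibliography}{99}\small
\bibitem{Amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym, Neural injective functions for multisets, measures and graphs via a finite witness theorem, NeurIPS, 2023.
\bibitem{AS} U.~Angehrn and Y.-T.~Siu, Effective freeness and point separation for adjoint bundles, Invent. Math. 122 (1995).
\bibitem{Bergeron} F.~Bergeron, Multivariate diagonal coinvariant spaces for complex reflection groups, Adv. Math. 239 (2013); arXiv:1105.4358.
\bibitem{BR} A.~Bernardi and K.~Ranestad, On the cactus rank of cubic forms, J. Symbolic Comput. 50 (2013).
\bibitem{BL} C.~Birkenhake and H.~Lange, \emph{Complex Abelian Varieties}, 2nd ed., Springer, 2004.
\bibitem{BH} W.~Bruns and J.~Herzog, \emph{Cohen--Macaulay Rings}, revised ed., Cambridge University Press, 1998.
\bibitem{Carleo} G.~Carleo and R.~Rossi, A fixed universal determinant is variationally complete for continuum fermions, arXiv:2608.14476.
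\bibitem{Cauchy} A.-L.~Cauchy, M\'emoire sur les fonctions qui ne peuvent obtenir que deux valeurs \'egales et de signes contraires par suite des transpositions op\'er\'ees entre les variables qu'elles renferment, J. \'Ecole Polytechnique 10 (1815).
\bibitem{CCZ} N.~Chen, B.~Church, and J.~Zhao, Curves on complete intersections and measures of irrationality, arXiv:2406.12101.
\bibitem{ChenLu} Z.~Chen and J.~Lu, Exact and efficient representation of totally anti-symmetric functions, arXiv:2311.05064.
\bibitem{DH} O.~Debarre and C.~Hacon, Singularities of divisors of low degree on abelian varieties, Manuscripta Math. 122 (2007).
\bibitem{Dym} N.~Dym, J.~Lu, and M.~Mizrachi, Bi-Lipschitz ansatz for antisymmetric functions, arXiv:2503.04263.
\bibitem{EL} L.~Ein and R.~Lazarsfeld, Singularities of theta divisors and the birational geometry of irregular varieties, J. Amer. Math. Soc. 10 (1997).
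\bibitem{Ercan} E.~Ercan, Counterexamples to Haiman's conjectures in every dimension greater than two, arXiv:2611.41207.
\bibitem{Fu} L.~Fu, Fermi Sets: Universal and interpretable neural architectures for fermions, arXiv:2601.02508.
\bibitem{Fulton} W.~Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{GG} M.~Golubitsky and V.~Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.
\bibitem{GR} H.~Grauert and R.~Remmert, \emph{Coherent Analytic Sheaves}, Springer, 1984.
\bibitem{Haiman} M.~Haiman, Vanishing theorems and character formulas for the Hilbert scheme of points in the plane, Invent. Math. 149 (2002), 371--407.
\bibitem{Han} J.~Han, Y.~Li, L.~Lin, J.~Lu, J.~Zhang, and L.~Zhang, Universal approximation of symmetric and anti-symmetric functions, Commun. Math. Sci. 20 (2022); arXiv:1912.01765.
\bibitem{Hermann} J.~Hermann, Z.~Sch\"atzle, and F.~No\'e, Deep-neural-network solution of the electronic Schr\"odinger equation, Nature Chemistry 12 (2020), 891--897.
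\bibitem{Laz} R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry II}, Springer, 2004.
\bibitem{Mattuck} A.~Mattuck, Cycles on abelian varieties, Proc. Amer. Math. Soc. 9 (1958).
\bibitem{Pfau} D.~Pfau, J.~Spencer, A.~Matthews, and W.~M.~C.~Foulkes, Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks, Phys. Rev. Research 2 (2020), 033429.
\bibitem{Pinkus} A.~Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999).
\bibitem{RY} E.~Riedl and D.~Yang, Applications of a Grassmannian technique to hyperbolicity, Chow equivalency, and Seshadri constants, J. Algebraic Geom. 31 (2022).
\bibitem{SchejaStorch} G.~Scheja and U.~Storch, \"Uber Spurfunktionen bei vollst\"andigen Durchschnitten, J. Reine Angew. Math. 278/279 (1975).
\bibitem{Schwarz} G.~Schwarz, Smooth functions invariant under the action of a compact Lie group, Topology 14 (1975).
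\bibitem{Sunko} D.~K.~Sunko, Natural generalization of the ground-state Slater determinant to more than one dimension, Phys. Rev. A 93 (2016); arXiv:1605.06002.
\bibitem{Ye} H.~Ye, R.~Li, Y.~Gu, Y.~Lu, D.~He, and L.~Wang, $\widetilde O(N^2)$ representation of general continuous anti-symmetric function, arXiv:2402.15167.
\bibitem{Zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola, Deep Sets, NeurIPS, 2017.
\end{thebibliography}

\end{document}
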